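# Optimal Regularizers for Online Linear Optimization on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For centrally symmetric action and loss sets, Gatmiry, Schneider and Jegelka (2024) showed that Follow-the-Regularized-Leader (FTRL) can come within a universal constant of the best asymptotic regret. They left general sets open. We settle the question for all compact convex sets in $\mathbb R^d$.

The minimax regret divided by $\sqrt T$ always converges, and we identify the limit as the value of a martingale control problem. FTRL, mixed with a vanishing fraction of projected gradient descent, comes arbitrarily close to this limit with a time-varying regularizer, and arbitrarily close to $\sqrt{8/3}$ times it with a single regularizer. The mixture cannot be dropped: already in $\mathbb R^3$, FTRL with its best regularizer can be worse than optimal by an arbitrarily large factor.

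In fixed dimension, one oracle algorithm attains the optimal leading constant on every instance, in time polylogarithmic in $T$ per round. For symmetric loss sets we also show that the asymptotic rate describes the minimax regret, up to universal constants, at every horizon $T\ge d$.

## 1 Introduction

In online linear optimization (OLO), a learner plays points of a convex action set $\mathcal X\subset\mathbb R^d$ and an adversary answers with vectors from a convex loss set $\mathcal L$. The learner is judged by its regret against the best single action. Regret $O(\sqrt T)$ is achievable whenever both sets are bounded. What distinguishes one instance from another is the best coefficient of $\sqrt T$, denoted $\mathrm{Rate}(\mathcal X,\mathcal L)$.

For centrally symmetric sets, this coefficient has a geometric description (Srebro et al., 2011; Gatmiry et al., 2024). Its square is comparable to the smallest range of a function on $\mathcal X$ that is strongly convex in the norm dual to $\mathcal L$. Running FTRL with that function is optimal up to a universal constant.

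Many instances are not symmetric. Losses may be nonnegative or sparse, or may come from reductions of approachability and $\phi$-regret. Symmetrizing $\mathcal L$ can be very wasteful. With $d$ experts, at most one of whom suffers a loss in $[0,1]$ each round, the rate is $\Theta(\sqrt{\log d/d})$ (Kwon and Perchet, 2016). The symmetrized instance has rate $\Omega(1)$.

Gatmiry et al. pose the extension to general sets as an open direction. It raises three questions. What is the rate? What should replace strong convexity? Is regularization still enough?

### 1.1 Our contributions

We first determine the rate exactly (Theorem 1). In the limit, the adversary steers a continuous martingale by choosing distributions on $\mathcal L$. It faces one constraint: the action that is best in hindsight must be a best response to almost every distribution used along the way.

This constraint suggests the replacement for strong convexity. Strong convexity makes FTRL stable against every loss. We ask for stability only on average, and only against distributions to which the current action is nearly a best response. The smallest range of such a regularizer lies between $\frac12\mathrm{Rate}^2$ and $\frac43\mathrm{Rate}^2$ (Theorem 2).

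The remaining distributions are handled by the algorithm. If the FTRL action is a poor response to the recent losses, then a learner with short memory beats it by a constant per round. A weight slightly larger than $1/\sqrt T$ on that learner pays for the instability of FTRL during those rounds, and costs only $o(\sqrt T)$ in total. Without this correction, FTRL can lose an unbounded factor in dimension three (Theorem 3).

We then give an oracle implementation that attains the exact rate without knowing it (Theorem 4). Its lower-order term depends on the instance, and Section 7 shows that this is unavoidable.

Symmetry does give a uniform statement. When $\mathcal L=-\mathcal L$, the rate is reached up to a constant factor after $d$ rounds (Theorem 5). Asymptotically optimal regularizers are therefore near-optimal at every horizon $T\ge d$.

## 2 Related Work

**Universality of regularization.** Srebro et al. (2011) used martingale type to prove that mirror descent is optimal up to logarithmic factors for symmetric sets. Gatmiry et al. (2024) removed the logarithm and computed a regularizer from oracles. The relaxation and Burkholder methods (Rakhlin et al., 2012; Foster et al., 2018) do not require symmetry. They choose each action by solving a minimax problem, and they do not identify the rate.

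**Asymptotics of minimax regret.** Abernethy et al. (2009) gave the dual formula for minimax regret that we use. They also derived $\sqrt T$ lower bounds from i.i.d. adversaries with several best responses, which are the constant controls in our formula. For prediction with experts, Gravin et al. (2016) showed the role of balanced adversaries, and Drenska and Kohn (2020) derived a limiting differential equation. Bayraktar et al. (2021) studied a restricted adversary for which the limiting equation is discontinuous. Huang et al. (2017) showed that curvature of $\mathcal X$ can give regret far below $\sqrt T$.

**Smoothing and short horizons.** Smoothing a discrete value function to obtain a differential inequality follows Krylov (2000). Gaussian smoothing of potentials appears in Abernethy et al. (2014), and averaging over a random horizon in Luo and Schapire (2014). Our lower bound starts from a regret decomposition of the kind used by Gofer and Mansour (2016).

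Theorem 5 is a martingale counterpart of the theorem of Tomczak-Jaegermann (1979) that type 2 in dimension $d$ can be tested on $d$ vectors. Sequential chaining (Rakhlin et al., 2010) gives comparisons of this kind with logarithmic losses.

## 3 Preliminaries

### 3.1 Online linear optimization

Throughout, $\mathcal X$ and $\mathcal L$ are nonempty compact convex subsets of the Euclidean ball $B(0,R)\subset\mathbb R^d$, with $R\ge1$. Define
$$h(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \mathrm{gap}(x,\mu)=\langle x,\mu\rangle+h(-\mu).$$
For $x\in\mathcal X$ the gap is nonnegative. It vanishes exactly when $x$ is a best response to $\mu$.

The regret after $T$ rounds is $\sum_t\langle x_t,\ell_t\rangle+h(-\sum_t\ell_t)$. Let $V_T$ be its minimax value, with $V_0=0$. Algorithms may know $T$. We write
$$\mathrm{Rate}=\mathrm{Rate}(\mathcal X,\mathcal L)=\limsup_{T\to\infty}V_T/\sqrt T .$$

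**Fact 1.** A worst-case bound on an algorithm's regret after $T$ rounds also holds after every $t\le T$ rounds. The sequence $V_T$ is nonnegative, nondecreasing and subadditive.

Indeed, appending the average of the past losses cannot decrease regret, because the best action in hindsight is a best response to that average. Constant sequences give nonnegativity, and restarting gives subadditivity.

**Fact 2** (Zinkevich, 2003). The iterates $z_{t+1}=\Pi_{\mathcal X}(z_t-\ell_t/\sqrt W)$ satisfy $\sum_{t\in I}\langle z_t-x,\ell_t\rangle\le3R^2\sqrt W$ for every $x\in\mathcal X$ and every interval $I$ of at most $W$ rounds. In particular, $V_T\le3R^2\sqrt T$.

**Fact 3** (Abernethy et al., 2009). With the supremum over $\mathcal L$-valued processes and $\mu_t=\mathbb E[\ell_t\mid\ell_1,\dots,\ell_{t-1}]$,
$$V_T=\sup\ \mathbb E\Big[\sum_t\min_{x\in\mathcal X}\langle x,\mu_t\rangle-\min_{x\in\mathcal X}\sum_t\langle x,\ell_t\rangle\Big].$$

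### 3.2 Regularizers and tracked FTRL

A regularizer is a bounded closed convex function $f:\mathcal X\to\mathbb R$. Its range is $\sup f-\inf f$, and its conjugate is $f^*(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle-f(x)$. FTRL with learning rate $\eta$ plays
$$y_t\in\arg\min_{x\in\mathcal X}\Big(f(x)+\eta\sum_{i<t}\langle x,\ell_i\rangle\Big)=\partial f^*\Big(-\eta\sum_{i<t}\ell_i\Big).$$
Conversely, a convex function $\Psi$ with $h\le\Psi\le h+D$ is the conjugate of a regularizer of range at most $D$. The usual analysis of FTRL, by Taylor's formula and telescoping, gives the following bound.

**Fact 4.** Let $\Psi$ be convex with $h\le\Psi\le h+D$. Suppose $s\mapsto\Psi(\theta+s\ell)$ has second derivative at most $\lambda$ for all $\theta$ and all $\ell\in\mathcal L$. Then FTRL with regularizer $\Psi^*$ has regret at most $D/\eta+\eta\lambda T/2$.

We weaken this hypothesis as follows.

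**Definition 1.** A regularizer $f$ is *stable* if $f^*$ has a bounded Lipschitz Hessian and there is $\kappa\ge0$ such that
$$\mathbb E\big[\ell^\top\nabla^2f^*(\theta)\ell\big]\le1+\kappa\,\mathrm{gap}\big(\nabla f^*(\theta),\mathbb E\ell\big)$$
for every $\theta$ and every $\mathcal L$-valued random vector $\ell$.

The size of $\kappa$ will affect only lower-order terms. If $\mathcal L=-\mathcal L$, testing the uniform distribution on $\{\pm\ell\}$ shows that the inequality is equivalent to $\ell^\top\nabla^2f^*\ell\le1$ on $\mathcal L$. This is the dual form of strong convexity.

**Definition 2.** *Tracked FTRL* plays $x_t=(1-\gamma)y_t+\gamma z_t$. Here $y_t$ is the FTRL iterate, $z_t$ is the iterate of Fact 2 with $W=\lceil T^{1/3}\rceil$, and $\gamma=(\ln T)/\sqrt T$.

### 3.3 The limiting game

Let
$$\mathcal K=\{(\mathbb E\ell,\Sigma):\ \ell\text{ is an }\mathcal L\text{-valued random vector},\ 0\preceq\Sigma\preceq\mathrm{Cov}(\ell)\}.$$
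This set is compact. It is convex because the covariance of a mixture dominates the mixture of the covariances.

**Definition 3.** A *scenario* consists of the following objects on a filtered probability space satisfying the usual conditions:

1. a progressively measurable process $(\mu_s,\Sigma_s)_{s\in[0,1]}$ in $\mathcal K$;
2. a continuous martingale $M$ in $\mathbb R^d$ with $M_0=0$ and quadratic variation $\int_0^s\Sigma_u\,du$;
3. a random point $\hat x\in\mathcal X$ with $\int_0^1\mathrm{gap}(\hat x,\mu_s)\,ds=0$ almost surely.

The point $\hat x$ may depend on the whole path. The *value* of the scenario is $\mathbb E\langle\hat x,M_1\rangle$.

## 4 Main Results and Overview

**Theorem 1 (The optimal rate).** For all $\mathcal X$ and $\mathcal L$, the following limit exists and
$$\lim_{T\to\infty}\frac{V_T}{\sqrt T}=\sup_{\text{scenarios}}\mathbb E\langle\hat x,M_1\rangle .$$

**Theorem 2 (Optimal regularizers without symmetry).** Fix $\mathcal X$, $\mathcal L$ and $\varepsilon>0$.

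1. There is a stable regularizer of range at most $\frac43\mathrm{Rate}^2+\varepsilon$.
2. For every stable regularizer of range at most $D$, where $D>0$, tracked FTRL with $\eta=\sqrt{2D/T}$ has regret at most $\sqrt{2DT}+O(T^{1/3}\log T)$.
3. There are regularizers $(f_s)_{s\in[0,1]}$ such that tracked FTRL with $\eta=1/\sqrt T$, using $f_{(t-1)/T}$ in round $t$, has regret at most $(\mathrm{Rate}+\varepsilon)\sqrt T+O(T^{1/3}\log T)$.

Neither the regularizers nor the implied constants depend on $T$.

**Theorem 3 (FTRL alone is not enough).** For every $C$ there are $\mathcal X,\mathcal L\subset\mathbb R^3$ with $\mathrm{Rate}>0$ such that, for all large $T$, FTRL has worst-case regret at least $C\cdot\mathrm{Rate}\sqrt T$. This holds for every regularizer and learning rate, even if they depend on $T$.

**Theorem 4 (An oracle algorithm).** Fix $d$, $R$ and $r>0$. Suppose $\mathcal X$ contains a known ball of radius $r$, and both sets are given by exact projection and linear optimization oracles. There is one randomized algorithm whose worst-case expected regret on every such instance is at most $\mathrm{Rate}\sqrt T+o(\sqrt T)$. In expectation it uses $(\log T)^{O(1)}$ oracle calls and arithmetic operations per round.

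**Theorem 5 (With symmetry, $d$ rounds suffice).** If $\mathcal L=-\mathcal L$, then for every $T\ge d$,
$$\tfrac16\,\mathrm{Rate}\sqrt T\le V_T\le\sqrt{8/3}\ \mathrm{Rate}\sqrt T .$$

The threshold in Theorem 5 has the right order. For $\mathcal X=[-1,1]^d$ and $\mathcal L$ the unit $\ell_1$ ball, playing $0$ gives $V_T\le T$. The constant control $(0,I/d)$ gives $\mathrm{Rate}\ge\sqrt{2d/\pi}$.

Theorems 1 and 2 are proved together, using a time-dependent form of Definition 1 that we call a stable potential. Section 5 shows that a stable potential $\Phi$ yields an algorithm of rate at most $\Phi(0,0)$. Section 6 builds one from the $n$-round game, with $\Phi(0,0)\le V_n/\sqrt n+o(1)$. Thus a good strategy for one large horizon transfers to all much larger horizons, and the limit exists. Section 7 identifies the limit, and Section 8 gives the instance for Theorem 3. The longer proofs, including those of Theorems 4 and 5, are in the appendices.

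## 5 From Stable Potentials to Regret Bounds

In what follows, $\nabla$ acts on $\theta$.

**Definition 4.** A function $\Phi:[0,1]\times\mathbb R^d\to\mathbb R$ is a *stable potential* with constant $\kappa\ge0$ if:

- **(P1)** each $\Phi(s,\cdot)$ is convex, $\Phi-h$ is bounded, and $\Phi(1,\cdot)\ge h$;
- **(P2)** $\partial_s\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ are bounded and Lipschitz in $(s,\theta)$;
- **(P3)** at every $(s,\theta)$, every $\mathcal L$-valued random vector $\ell$ satisfies
$$\partial_s\Phi+\tfrac12\mathbb E[\ell^\top\nabla^2\Phi\,\ell]\le\kappa\,\mathrm{gap}(\nabla\Phi,\mathbb E\ell).$$

**Lemma 1 (Stable potential → regret bound).** Let $\Phi$ be a stable potential and suppose $\ln T\ge\max(\kappa,1)$. Tracked FTRL with $\eta=1/\sqrt T$ and $f_s=\Phi(s,\cdot)^*$ has regret at most $\Phi(0,0)\sqrt T+O(T^{1/3}\log T)$. The implied constant is polynomial in $R$ and the bounds in (P2).

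The proof, in Appendix A, applies (P3) to the empirical distribution of each block of $W$ rounds. A block is short enough that FTRL barely moves, and long enough that gradient descent competes with the best response to the block.

A single stable regularizer $f$ of range at most $D$ is a special case. With $a=\sqrt{2D}$, the function
$$\Phi(s,\theta)=\frac{f^*(a\theta)+\sup f}{a}+\frac{a(1-s)}2\tag{1}$$
is a stable potential with $\Phi(0,0)\le\sqrt{2D}$. Its gradients are the FTRL iterates for $f$ with $\eta=a/\sqrt T$. So Lemma 1 proves Theorem 2(2).

## 6 A Smooth Optimal Potential from a Finite Game

Define $U_0=h$ and
$$U_{k+1}(\theta)=\min_{x\in\mathcal X}\ \max_{\ell\in\mathcal L\cup\{0\}}\big[\langle x,\ell\rangle+U_k(\theta-\ell)\big].\tag{2}$$
Allowing the zero loss keeps these functions above $h$.

**Lemma 2 (Value functions).** Each $U_k$ is convex and $R$-Lipschitz, with $h\le U_k\le h+V_k$ and $0\le U_{k+1}-U_k\le2R^2$. Every $\mathcal L$-valued random vector $\ell$ satisfies
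$$\mathbb E\,U_k(\theta-\ell)\le U_{k+1}(\theta)+h(-\mathbb E\ell).\tag{3}$$

Inequality (3) survives both convolution in $\theta$ and averaging over $k$. After smoothing, its first-order term is exactly the gap. Averaging with Poisson weights then gives a stable potential, and averaging with uniform weights gives a stable regularizer.

**Lemma 3 (Finite game → stable potential).** Let $n\ge1$.

1. There is a stable potential with $\kappa=\sqrt n$, with the bounds in (P2) polynomial in $n$ and $R$, and with
$$\Phi(0,0)\le V_n/\sqrt n+(3R^2+R\sqrt d+R^4)\,n^{-1/6}.$$
2. There is a stable regularizer of range at most
$$2\Big(\frac{V_n}n+R^4n^{-2/3}\Big)\Big(\frac1n\sum_{k<n}V_k+R\sqrt d\,n^{1/3}\Big).$$

Both lemmas are proved in Appendix B.

Lemmas 1 and 3(1) give
$$\limsup_T\frac{V_T}{\sqrt T}\le\inf_\Phi\Phi(0,0)\le\liminf_n\frac{V_n}{\sqrt n},\tag{4}$$
where the infimum is over stable potentials. Hence the limit exists and all three quantities equal $\mathrm{Rate}$. Lemma 1 now gives Theorem 2(3). The bound in Lemma 3(2) tends to $2\cdot\frac23\mathrm{Rate}^2$, which proves Theorem 2(1).

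## 7 A Formula for the Rate

**Lemma 4.** The value of every scenario is at most $\Phi(0,0)$ for every stable potential $\Phi$.

*Proof.* Put $\theta_s=M_s-\kappa\int_0^s\mu_u\,du$. Since $\nabla^2\Phi\succeq0$, property (P3) and the definition of $\mathcal K$ give
$$\partial_s\Phi+\tfrac12\mathrm{tr}(\Sigma_s\nabla^2\Phi)-\kappa\langle\nabla\Phi,\mu_s\rangle\le\kappa h(-\mu_s).$$
By Itô's formula, $\mathbb E\,\Phi(1,\theta_1)\le\Phi(0,0)+\kappa\,\mathbb E\int_0^1h(-\mu_s)\,ds$. The best-response constraint gives
$$\Phi(1,\theta_1)\ge\langle\hat x,\theta_1\rangle=\langle\hat x,M_1\rangle+\kappa\int_0^1h(-\mu_s)\,ds .$$
Take expectations and cancel the integrals. ∎

**Lemma 5.** Some scenario has value at least $\mathrm{Rate}$.

The scenario is a weak limit of near-optimal adversaries; see Appendix C. Theorem 1 follows from (4) and Lemmas 4 and 5.

The formula shows that the rate is discontinuous in the sets. Take $\mathcal L=[-1,1]\times\{1\}$. If $\mathcal X=[-1,1]^2$, the uniform distribution on $(\pm1,1)$ gives $\mathrm{Rate}\ge\sqrt{2/\pi}$. If $\mathcal X$ is the unit $\ell_p$ ball with $1<p<\infty$, best responses are unique. Then $\hat x$ is known at time $0$ in every scenario, so $\mathrm{Rate}=0$.

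Each $V_T$ is continuous in $\mathcal X$, and the $\ell_p$ balls converge to the square. Convergence in Theorem 1 can therefore be arbitrarily slow even in the plane. For the same reason, no procedure that halts after finitely many approximate oracle calls can estimate the rate within a constant factor on all instances.

## 8 Lower Bound for FTRL without Tracking

Fix an integer $J\ge1$. Put $a=2^{-J}$, $c=a^3$ and $w(u)=c/\sqrt{u+a}$, and define
$$\mathcal X=\mathrm{conv}\{(u^2/2,u,z):0\le u\le1,\ |z|\le w(u)\},\qquad\mathcal L=\{(1,-p,-m):|m|\le p\le1\}.$$
The learner predicts $p$ under square loss and places a side bet $z$ on $m$. Small predictions permit large bets.

When the prediction is correct, the variance of $m$ is small enough to offset the size of the bet. FTRL, however, lags behind a change in $p$. The adversary exploits this lag once at each of $J$ scales.

**Lemma 6.** For this instance, $0<\mathrm{Rate}\le c$.

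**Lemma 7.** If $0<\rho<c\sqrt{J/128}$ and $T$ is large enough, then no instantiation of FTRL has worst-case regret at most $\rho\sqrt T$.

Both lemmas are proved in Appendix D. Theorem 3 follows by taking $J>128C^2$.

We leave open the complexity of computing the rate for non-symmetric polytopes given by exact data.

## A Proof of Lemma 1

Put $s_t=(t-1)/T$ and $\theta_t=-T^{-1/2}\sum_{i<t}\ell_i$, so that $y_t=\nabla\Phi(s_t,\theta_t)$. Let
$$q_t=\partial_s\Phi(s_t,\theta_t)+\tfrac12\ell_t^\top\nabla^2\Phi(s_t,\theta_t)\ell_t .$$
By (P2),
$$\Phi(s_{t+1},\theta_{t+1})-\Phi(s_t,\theta_t)=-T^{-1/2}\langle y_t,\ell_t\rangle+q_t/T+O(T^{-3/2}).$$
Sum over $t$ and use $\Phi(1,\cdot)\ge h$. Since $x_t=y_t-\gamma(y_t-z_t)$, the regret is at most
$$\Phi(0,0)\sqrt T+\frac1{\sqrt T}\sum_tq_t-\gamma\sum_t\langle y_t-z_t,\ell_t\rangle+O(1).\tag{5}$$

Split the rounds into $\lceil T/W\rceil$ intervals of length at most $W$. Consider an interval $I$ with first round $b$ and average loss $\bar\ell$, and put $g_I=|I|\,\mathrm{gap}(y_b,\bar\ell)\ge0$. Throughout $I$, the point $(s_t,\theta_t)$ is within $O(W/\sqrt T)$ of $(s_b,\theta_b)$.

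Apply (P3) at $(s_b,\theta_b)$ to the empirical distribution of the losses in $I$. Together with (P2), this gives
$$\sum_{t\in I}q_t\le\kappa g_I+O(W^2/\sqrt T).$$
By (P2) and Fact 2,
$$\sum_{t\in I}\langle y_t-z_t,\ell_t\rangle\ge g_I-3R^2\sqrt W-O(W^2/\sqrt T).$$
The contribution of $I$ to (5) is therefore at most
$$\Big(\frac\kappa{\sqrt T}-\gamma\Big)g_I+O\Big(\frac{W^2}T+\gamma\sqrt W+\frac{\gamma W^2}{\sqrt T}\Big).$$
The first term is nonpositive because $\ln T\ge\kappa$. The second is $O(T^{-1/3}\log T)$. There are $O(T^{2/3})$ intervals, which proves the lemma. ∎

## B Proofs for Section 6

### B.1 Proof of Lemma 2

Convexity follows by induction, since (2) minimizes over $x$ a function that is jointly convex in $(x,\theta)$. Induction also gives $U_k(\theta+\theta')\le U_k(\theta)+h(\theta')$. Hence $U_k$ is $R$-Lipschitz and $U_k\le h+U_k(0)$.

Choosing $\ell=0$ gives $U_{k+1}\ge U_k\ge h$. The Lipschitz bound gives $U_{k+1}\le U_k+2R^2$.

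The number $U_k(0)$ is the minimax regret over $k$ rounds with losses in $\mathcal L\cup\{0\}$. A learner for $\mathcal L$ can ignore the rounds with zero loss, so $U_k(0)\le V_k$ by Fact 1.

Finally, let $x$ attain the minimum in (2). Then $\mathbb E\,U_k(\theta-\ell)\le U_{k+1}(\theta)-\langle x,\mathbb E\ell\rangle$, which implies (3). ∎

### B.2 Proof of Lemma 3

Let $\sigma=n^{1/3}$, let $G$ be a standard Gaussian vector, and put $\Psi_k(\theta)=\mathbb E\,U_k(\theta+\sigma G)$. Then
$$h\le\Psi_k\le h+V_k+\sigma R\sqrt d .$$
Since $U_k$ is $R$-Lipschitz, Gaussian integration by parts bounds the first three derivatives of $\Psi_k$, on unit vectors, by $R$, $R/\sigma$ and $2R/\sigma^2$.

Inequality (3) holds for the functions $\Psi_k$ as well. Expanding its left side to second order gives
$$\tfrac12\mathbb E[\ell^\top\nabla^2\Psi_k\,\ell]\le\Psi_{k+1}-\Psi_k+\mathrm{gap}(\nabla\Psi_k,\mathbb E\ell)+R^4/\sigma^2.\tag{6}$$
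The gap is affine in its first argument, so (6) can be averaged over $k$.

*Part 1.* Let $N_\tau$ be Poisson with mean $\tau$, and put $\Psi(\tau,\theta)=\mathbb E\,\Psi_{N_\tau}(\theta)$. Then $\partial_\tau\Psi=\mathbb E[\Psi_{N_\tau+1}-\Psi_{N_\tau}]$. Define
$$\Phi(s,\theta)=n^{-1/2}\,\Psi\big((1-s)n,\sqrt n\,\theta\big)+(1-s)\sqrt n\,R^4/\sigma^2 .\tag{7}$$

Property (P1) follows from the bounds on $\Psi_k$. Each derivative in $\tau$ is an expected finite difference in $k$, so (P2) follows from the derivative bounds and $0\le\Psi_{k+1}-\Psi_k\le2R^2$. Averaging (6) over $k=N_{(1-s)n}$ and multiplying by $\sqrt n$ gives (P3) with $\kappa=\sqrt n$.

By Facts 1 and 2,
$$\mathbb E\,V_{N_n}\le V_n+3R^2\,\mathbb E|N_n-n|^{1/2}\le V_n+3R^2n^{1/4}.$$
Substituting into (7) gives the stated bound on $\Phi(0,0)$.

*Part 2.* Put $\bar\Psi=\frac1n\sum_{k<n}\Psi_k$ and $\lambda=2V_n/n+2R^4/\sigma^2$. Since $\Psi_n-\Psi_0\le V_n$, averaging (6) gives
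$$\mathbb E[\ell^\top\nabla^2\bar\Psi\,\ell]\le\lambda+2\,\mathrm{gap}(\nabla\bar\Psi,\mathbb E\ell).$$
Define $f$ by $f^*(\theta)=\lambda\bar\Psi(\theta/\lambda)$. It is stable with $\kappa=2/\lambda$. Moreover,
$$0\le f^*-h\le\lambda\Big(\frac1n\sum_{k<n}V_k+\sigma R\sqrt d\Big),$$
which bounds its range. ∎

## C Proof of Lemma 5

For each $T$, choose a process within $1$ of the supremum in Fact 3. Let $\hat x^T$ be its best action in hindsight, and let $\Sigma_t$ be the conditional covariance of $\ell_t$. At times $s\in\{0,1/T,\dots,1\}$ define
$$M^T_s=\frac1{\sqrt T}\sum_{t\le sT}(\mu_t-\ell_t),\qquad A^T_s=\frac1T\sum_{t\le sT}\mu_t,\qquad Q^T_s=\frac1T\sum_{t\le sT}\Sigma_t,$$
and interpolate linearly. Write $\mathcal G(x,A)=\int_0^1\mathrm{gap}(x,\dot A_s)\,ds$. Fact 3 becomes
$$V_T-1\le\sqrt T\,\mathbb E\langle\hat x^T,M^T_1\rangle-T\,\mathbb E\,\mathcal G(\hat x^T,A^T).\tag{8}$$
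We have $V_T\ge0$ and $\mathbb E\langle\hat x^T,M_1^T\rangle\le R^2$. Therefore $\mathbb E\,\mathcal G(\hat x^T,A^T)\to0$.

The paths $A^T$ and $Q^T$ are uniformly Lipschitz. Burkholder's inequality gives $\mathbb E\|M^T_s-M^T_{s'}\|^4=O(|s-s'|^2)$ uniformly in $T$. The laws of $(M^T,A^T,Q^T,\hat x^T)$ are thus tight, and a subsequence converges to the law of some $(M,A,Q,\hat x)$.

At grid times, both $M^T$ and $M^T(M^T)^\top-Q^T$ are martingales. The fourth-moment bound gives uniform integrability, so the martingale identities pass to the limit. Hence $M$ is a continuous martingale with quadratic variation $Q$, in the augmented filtration generated by $(M,A,Q)$.

Every difference quotient of $(A,Q)$ lies in $\mathcal K$, since $\mathcal K$ is closed and convex. The left derivative of $(A,Q)$ exists almost everywhere and provides a progressively measurable process $(\mu_s,\Sigma_s)$ in $\mathcal K$. Where it does not exist, we use a fixed element of $\mathcal K$.

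It remains to check the best-response constraint. On Lipschitz paths starting at $0$,
$$\mathcal G(x,A)=\langle x,A_1\rangle+\sup_{0=s_0<\dots<s_k=1}\ \sum_ih(A_{s_{i-1}}-A_{s_i}).$$
So $\mathcal G$ is lower semicontinuous, and it is nonnegative. It follows that $\mathbb E\,\mathcal G(\hat x,A)=0$, and the limit is a scenario. By uniform integrability and (8), its value is at least $\lim V_T/\sqrt T$. ∎

## D Proofs for Section 8

### D.1 Proof of Lemma 6

The uniform distribution on $(1,-1,\pm1)$ has best responses $(\frac12,1,z)$ for all $|z|\le w(1)$. Theorem 1 gives $\mathrm{Rate}\ge w(1)\sqrt{2/\pi}>0$.

On $[0,1]$ we have $|w'|\le a$ and $w''<1$. For a mean loss $\mu=(1,-\bar p,-\bar m)$, the function $u^2/2-\bar pu-|\bar m|w(u)$ is therefore strictly convex. Let $u(\mu)$ be its minimizer on $[0,1]$. Every best response to $\mu$ has the form $(u(\mu)^2/2,u(\mu),z)$ with $|z|\le w(u(\mu))$.

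If $u(\mu)<1$, the first-order condition gives $\bar p\le u(\mu)+a$. If $u(\mu)=1$, the same inequality is trivial. Since $m^2\le p$ on $\mathcal L$, every $(\mu,\Sigma)\in\mathcal K$ satisfies $\Sigma_{33}\le u(\mu)+a$.

Now take any scenario and write $\hat x=(\hat u^2/2,\hat u,\hat z)$. We have $\hat u=u(\mu_s)$ for almost every $s$, so $\hat u$ is measurable at every positive time. By right-continuity of the filtration, it is measurable at time $0$. The first two coordinates therefore contribute nothing to the value. For the third,
$$\mathbb E\,\hat zM^{(3)}_1\le\big(\mathbb E\,w(\hat u)^2(M_1^{(3)})^2\big)^{1/2}\le\big(\mathbb E\,w(\hat u)^2(\hat u+a)\big)^{1/2}=c .$$
Theorem 1 gives $\mathrm{Rate}\le c$. ∎

### D.2 Proof of Lemma 7

Suppose FTRL with $f$ and $\eta$ has worst-case regret at most $b=\rho\sqrt T$. Let $F$ be the conjugate of $(f-\min f)/\eta$, and put $\theta_t=-\sum_{i<t}\ell_i$. Then $F(0)=0$, $F\le h$, and the iterate $y_t$ lies in $\partial F(\theta_t)$. The regret after $t$ rounds equals
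$$(h-F)(\theta_{t+1})+\sum_{i\le t}B_i,\qquad B_i=F(\theta_{i+1})-F(\theta_i)+\langle y_i,\ell_i\rangle\ge0 .$$
By Fact 1, $F\ge h-b$ at every state reachable within $T$ rounds, and $\sum_iB_i\le b$ on every loss sequence.

Let $H=\lfloor T/2\rfloor$. The adversary plays $(1,0,0)$ for $H$ rounds. Afterwards it plays only losses $(1,-1,-m)$ with $m\in\{-1,0,1\}$. After $k$ further rounds the state is $\theta(k,i)=(-H-k,k,i)$, and every integer $|i|\le k$ is reachable. Put $\varphi_k(i)=F(\theta(k,i))$.

For $j=J,\dots,1$, phase $j$ consists of the rounds with $2^{-j}H<k\le2^{1-j}H$. During this phase, the maximizer defining $h(\theta(k,0))$ has $u=k/(H+k)\le2^{1-j}$. Hence $w(u)\ge w_j:=c\,2^{j/2}/2$, and
$$h(\theta(k,i))\ge h(\theta(k,0))+w_j|i| .$$

Let $K_j=\lceil2b/w_j\rceil=O(\sqrt T)$. For large $T$ the states $\theta(k,\pm K_j)$ are reachable, so
$$\varphi_k(\pm K_j)-\varphi_k(0)\ge w_jK_j-b\ge w_jK_j/2 .$$
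Write $\Delta^2\varphi_k(i)=\varphi_k(i+1)+\varphi_k(i-1)-2\varphi_k(i)$. Convexity and telescoping give
$$\sum_{|i|\le K_j}\Delta^2\varphi_k(i)\ge w_j.\tag{9}$$

At the start of phase $j$, the adversary draws $I$ uniformly from $\{-K_j,\dots,K_j\}$. It spends exactly $2K_1$ rounds bringing the third coordinate to $I$. It then repeats a pair of rounds: a fair random step $m=\pm1$, followed by the opposite step. In all unused rounds it plays $m=0$.

Consider a random step from $\theta(k-1,I)$ to $\theta(k,I\pm1)$. The subgradient inequality gives
$$\varphi_k(I)\ge F(\theta(k-1,I))-\langle y_t,(1,-1,0)\rangle .$$
So the conditional expectation of $B_t$ is at least $\frac12\Delta^2\varphi_k(I)$. Averaging over $I$ and using (9),
$$\mathbb EB_t\ge\frac{w_j}{2(2K_j+1)}=(1-o(1))\frac{w_j^2}{8b}.$$

Phase $j$ contains $(1-o(1))2^{-j}T/4$ random steps, so it contributes at least $(1-o(1))c^2T/(128b)$. Summing over the phases gives $b^2\ge(1-o(1))Jc^2T/128$. The $o(1)$ terms do not depend on $f$ or $\eta$. For large $T$ this contradicts the choice of $\rho$. ∎

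## E Proof of Theorem 4

Assume $T$ is large and put $n=\lceil\ln\ln\ln T\rceil$. Take the points of a grid of side $1/(n\sqrt d)$ that lie within distance $1/n$ of $\mathcal L$. There are $K=n^{O(d)}$ of them, and their convex hull $\mathcal L'$ contains $\mathcal L$. Projecting losses onto $\mathcal L$ shows that $V_n(\mathcal X,\mathcal L')\le V_n(\mathcal X,\mathcal L)+2R$.

Use the potential (7) built for $(\mathcal X,\mathcal L')$. By Lemmas 1 and 3, tracked FTRL has regret at most
$$\big(V_n/\sqrt n+O(n^{-1/6})\big)\sqrt T+n^{O(1)}T^{1/3}\log T=\mathrm{Rate}\sqrt T+o(\sqrt T).$$

It remains to compute the FTRL iterate
$$y_t=\mathbb E\,\nabla U_N(\sqrt n\,\theta_t+\sigma G),$$
where $s_t,\theta_t$ are as in Appendix A and $N$ is Poisson with mean $(1-s_t)n$. Draw $N$ and $G$. Compute the $d$ forward difference quotients of $U_N$ at the sampled point, with step $1/T$, from values accurate to $T^{-2}$. Project this vector onto $\mathcal X$ to obtain $\hat y_t$.

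By convexity, each exact forward quotient is at least the corresponding partial derivative. Its expected excess equals the same excess for the smooth function $\Psi_N$, which is at most $R/(\sigma T)$. Since $\nabla U_N\in\mathcal X$ and projection is nonexpansive, $\|\mathbb E\hat y_t-y_t\|=O(1/T)$. Playing $\hat y_t$ in place of $y_t$ thus changes the expected regret on any loss sequence by $O(1)$.

To evaluate $U_k(\theta)$, note that the maximum in (2) is attained at a grid point or at $0$. Unroll the recursion into a tree of depth $k$ with $K+1$ children per node. Then $U_k(\theta)$ is the minimum, over assignments of actions $x_v\in\mathcal X$ to the internal nodes, of
$$\max_{\text{paths}}\Big[\sum_{i\le k}\langle x_{v_i},\ell_i\rangle+h\Big(\theta-\sum_{i\le k}\ell_i\Big)\Big].$$
This is a convex program. The ellipsoid method solves it to accuracy $T^{-2}$ with $(K+1)^{O(k)}(\log T)^{O(1)}$ operations and oracle calls. Finally,
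$$\mathbb E\,(K+1)^{O(N)}\le\exp(n^{O(d)})=(\log T)^{o(1)}.$$
∎

## F Proof of Theorem 5

When $\mathcal L=-\mathcal L$, a stable regularizer satisfies $\ell^\top\nabla^2f^*\ell\le1$ on $\mathcal L$. Fact 4 and Theorem 2(1) then give the upper bound, for every $T$.

For the lower bound, put $\bar U=\frac1T\sum_{k<T}U_k$. Lemma 2, applied to the uniform distribution on $\{\pm\ell\}$, gives $h\le\bar U\le h+V_T$ and
$$\bar U(\theta+\ell)+\bar U(\theta-\ell)-2\bar U(\theta)\le2V_T/T\qquad(\ell\in\mathcal L).\tag{10}$$

By the theorem of Kiefer and Wolfowitz (1960), some distribution on $\mathcal L$ has a second-moment matrix $\Sigma$ with $\ell\ell^\top\preceq d\Sigma$ for all $\ell\in\mathcal L$. Symmetrizing this distribution shows that $(0,\Sigma)\in\mathcal K$.

Let $G\sim N(0,d\Sigma)$. Theorem 1, with the constant control $(0,\Sigma)$, gives $\mathbb E\,h(G)\le\sqrt d\,\mathrm{Rate}$. Hence $\Psi=\mathbb E\,\bar U(\cdot+G)$ satisfies (10) and
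$$h\le\Psi\le h+V_T+\sqrt d\,\mathrm{Rate}.$$

We next turn (10) into a bound on second derivatives. Fix $\theta$ and $\ell\in\mathcal L$, and put $\varphi(s)=\Psi(\theta+s\ell)$. Since $d\Sigma\succeq\ell\ell^\top$, we can write $G=g\ell+G'$, with $g$ standard normal and independent of $G'$. Thus $\varphi$ is the convolution of a convex Lipschitz function with the standard normal density $p$. In particular, $\varphi''(s)=\int p(s-y)\,\nu(dy)$ for a finite nonnegative measure $\nu$.

The identity $p(s-y)+p(-s-y)=2p(y)e^{-s^2/2}\cosh(sy)$ gives $\varphi''(s)+\varphi''(-s)\ge(2-s^2)\varphi''(0)$. By (10),
$$\frac{2V_T}T\ge\int_0^1(1-s)\big(\varphi''(s)+\varphi''(-s)\big)\,ds\ge\frac{11}{12}\varphi''(0).$$

So Fact 4 applies to $\Psi$ at every horizon, with $\lambda=24V_T/(11T)$. Optimizing the learning rate gives
$$\mathrm{Rate}^2\le\frac{48}{11}\cdot\frac{V_T}T\big(V_T+\sqrt d\,\mathrm{Rate}\big).$$
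Put $v=V_T/\sqrt T$. For $T\ge d$ this yields $\mathrm{Rate}^2\le\frac{48}{11}(v^2+v\,\mathrm{Rate})$, and hence $\mathrm{Rate}\le6v$. ∎
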